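# INTEGRATION OF LOG-CONCAVE FUNCTIONS WITH APPROXIMATE SUBGRADIENT LINEARIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the logarithm of the integral of $e^{-f}$ over a convex body can be estimated as accurately as the Lipschitz convex function $f$ can be linearized. Given linearizations with bounded slopes and a fixed, unknown error $\epsilon$, our randomized method locates this logarithm in a range of length $\epsilon+2\delta$ with high probability. The term $\epsilon$ cannot be reduced. The number of oracle calls does not depend on $\epsilon$. It is polynomial, of high degree, in the dimension, $1/\delta$, the scaled Lipschitz constant, and the ratio of the outer and inner radii of the body. The method rests on a finite version of Parisi–Sourlas dimensional reduction, which turns the integral into one proximal subproblem with a Gaussian prox center. For well-rounded convex bodies, it converts any $\alpha$-approximate linear optimization oracle into an $\alpha(1+\delta)$-approximation of the $n$th root of the volume in dimension $n$.

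**Key words.** approximate subgradients, log-concave integration, volume computation, proximal methods, dimensional reduction

**AMS subject classifications.** 65C05, 68W20, 90C25

## 1. Introduction

Our problem is to compute the *soft minimum*

$$\operatorname{smin} f:=-\ln\int_S e^{-f(y)}\,dy \tag{1.1}$$

of a convex function $f$ over a closed convex set $S\subset\mathbb R^n$. We assume that $\mathbb B_r\subset S\subset\mathbb B_R$ for known $0<r\le R$, where $\mathbb B_r$ is the Euclidean ball of radius $r$ about $0$. The function is accessible only through the oracle of Kiwiel [Kiw06]. At $y\in S$, it returns a number $f_y$ and a vector $g_y$ such that

$$\bar f_y(\cdot):=f_y+\langle g_y,\cdot-y\rangle\le f(\cdot)+\epsilon_g\quad\text{and}\quad f_y\ge f(y)-\epsilon_f. \tag{1.2}$$

The tolerances $\epsilon_f,\epsilon_g\ge0$ are unknown, and $\epsilon:=\epsilon_f+\epsilon_g$ need not be small.

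The bundle method of [Kiw06] estimates $\min_Sf$ with an asymptotic error in $[-\epsilon_f,\epsilon_g]$. Thus minimization adds nothing to the error of a single oracle call. We ask whether integration can do the same with polynomially many calls.

The obvious approaches run into difficulty. The function $y\mapsto f_y$ is not convex, and it may have barriers of height $\epsilon$ that trap a random walk. The supremum of all the linearizations is convex, but we cannot evaluate it. The maximum of those collected so far can be evaluated, but in high dimension it may be far below $f$ on most of $S$.

Nevertheless, the answer is affirmative, even for a more general oracle. Let $f^-$ and $f^+$ be unknown convex functions that are $L$-Lipschitz on $S$, with $L$ known, and suppose that

$$\bar f_y\le f^+\ \text{on } S,\qquad f_y\ge f^-(y),\qquad |g_y|\le L. \tag{1.3}$$

For $\delta,p\in(0,1)$, our method returns a number $v$ that satisfies

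$$\operatorname{smin}f^--\delta\le v\le\operatorname{smin}f^++\delta \tag{1.4}$$

with probability at least $1-p$. The number of calls is polynomial in $n$, $LR$, $R/r$, $1/\delta$, and $\ln(1/p)$. In the case of (1.2), with $f$ $L$-Lipschitz and $|g_y|\le L$, we take $f^-:=f-\epsilon_f$ and $f^+:=f+\epsilon_g$. The error then lies in $[-\epsilon_f-\delta,\epsilon_g+\delta]$. The functions $f^\pm$ are fixed in advance, but the oracle may choose its errors with full knowledge of our random choices.

The main step does not involve the oracle. We construct polynomially many unit vectors $b_1,\dots,b_N\in\mathbb R^m$ and a stepsize $t>0$ such that, for each convex $G$-Lipschitz function $V$ on $\mathbb R^n$,

$$-\ln\mathsf E\,e^{-V(\zeta)}\ \approx\ \min_{A\in\mathbb R^{n\times m}}\Big\{\frac1N\sum_{i=1}^NV(Ab_i)+\frac1{2t}|A-\Xi|^2\Big\} \tag{1.5}$$

to within $\delta$, with high probability. Here $\zeta\in\mathbb R^n$ and $\Xi\in\mathbb R^{n\times m}$ have independent standard normal entries, and $|\cdot|$ is the Euclidean (Frobenius) norm. The construction depends only on $n$, $G$, $\delta$, and the required confidence. The weights of $V$ in (1.5) are positive and sum to one. Hence the convex program on the right inherits the oracle's error without amplifying it.

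Our results relate to earlier work as follows.

First, polynomial methods for volumes and log-concave integrals with accurate oracles are well known [DFK91], [LoV06]. Inexact values are allowed in [ApK91] and [BLNR15], but the bounds there grow exponentially with $\epsilon$, so they are polynomial for $\epsilon=O(\ln n)$. For volumes, this corresponds to knowing the body up to a dilation by $1+O(n^{-1}\ln n)$. Those methods do not use subgradients, and without subgradients our result is false (section 4.3). Sampling with biased or random gradient errors is studied in [DaK19], [CCDR26], and [GTYZ26] under other error models. We know of no earlier polynomial bound for (1.4), or for its volume versions in sections 4.2 and 5.

Second, the idea behind (1.5) is the dimensional reduction of Parisi and Sourlas [PaS79], proved rigorously in [KLP84] and [ADG20]. It says that the solution of a semilinear elliptic equation in the plane, driven by white noise, has a Gibbs law at each point. We give a finite-dimensional version with a polynomial error bound and apply it to the optimal value. Our proof does not use those results, but Lemma 3.1 plays the role of their supersymmetry.

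Finally, there are other representations of log-integrals as optimal values. The formula of [BoD98] is a stochastic control problem, whose scenario trees grow exponentially with the number of stages. The perturbation formula of [HaJ12] is exact when each configuration has its own random variable, and its low-dimensional versions give bounds. In contrast, (1.5) is a single convex program of polynomial size.

Section 2 states the method, and section 3 proves (1.5) and (1.4). Section 4 discusses other solvers and oracles. Section 5 computes volumes from approximate solutions of Lagrangian subproblems.

## 2. The random proximal method

Throughout, $O(\cdot)$ hides only absolute constants. Fix an integer *size parameter* $\rho\ge3$. With $\gamma(w):=e^{-|w|^2/2}$ on $\mathbb R^2$, define for $k\in\mathbb Z^2$

$$c_k:=\begin{cases}\gamma(k/\rho)&\text{if }|k|\le\rho^2,\\0&\text{otherwise,}\end{cases}\qquad t:=\sum_kc_k,\qquad m:=\#\{k:c_k>0\},\qquad N:=\rho^6. \tag{2.1}$$

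Then $\rho^2\le t\le m\le N$ and $t=O(\rho^2)$.

Let $\mathbb T:=(\mathbb R/2\pi\mathbb Z)^2$, with uniform probability measure $dx$. For $x\in\mathbb T$, let $b(x)\in\mathbb R^m$ have the entry $t^{-1/2}$ and, for each pair $\{k,-k\}$ with $0<|k|\le\rho^2$, the two entries

$$(2c_k/t)^{1/2}\cos\langle k,x\rangle,\qquad(2c_k/t)^{1/2}\sin\langle k,x\rangle.$$

Thus $|b(x)|=1$. Let $x_1,\dots,x_N$ be the uniform $\rho^3\times\rho^3$ grid in $\mathbb T$, and set $b_i:=b(x_i)$. Since $\rho^3>2\rho^2$, this grid integrates the trigonometric polynomial $|Ab(\cdot)|^2$ exactly, so

$$\frac1N\sum_i|Ab_i|^2=\int|Ab(x)|^2dx\le|A|^2/t. \tag{2.2}$$

For a convex $G$-Lipschitz function $V:\mathbb R^n\to\mathbb R$, denote the two sides of (1.5) by

$$F(V):=-\ln\mathsf E\,e^{-V(\zeta)},\qquad\Phi(V):=\min_A\Big\{\frac1N\sum_iV(Ab_i)+\frac1{2t}|A-\Xi|^2\Big\}. \tag{2.3}$$

By (2.2), the average in (2.3) is $(G/\sqrt t)$-Lipschitz in $A$. Hence the minimizer satisfies

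$$|A-\Xi|\le G\sqrt t. \tag{2.4}$$

We next express (1.1) through $F$. Let $\tau:=\delta/3$. Replacing $S$ by $sS$ and $f$ by $f(\cdot/s)$ preserves $LR$ and $R/r$, and it subtracts the known constant $n\ln s$ from $\operatorname{smin}f$. So we may assume that $R=\tau$. Define the *penalized extension*

$$V_f(u):=\min_{y\in S}\{f(y)+G|u-y|\}\quad\text{with}\quad G:=L+\frac{2(n+LR)}{r\tau}\ge1. \tag{2.5}$$

It is convex and $G$-Lipschitz on $\mathbb R^n$.

LEMMA 2.1. *If $f$ is convex and $L$-Lipschitz on $S$, and $R=\tau\le1$, then*
$$\big|F(V_f)-\tfrac n2\ln2\pi-\operatorname{smin}f\big|\le\tau.$$

*Proof.* Let $I_f:=\int_Se^{-f}$. It suffices to show that $\int e^{-V_f(u)-|u|^2/2}du$ lies between $e^{-\tau}I_f$ and $(1+\tau)I_f$. The lower bound holds because $V_f=f$ and $|u|^2/2\le\tau$ on $S$.

For the upper bound, fix $w\in\partial S$ and let $\beta:=n+LR$. For $s\ge1$, a supporting hyperplane at $w$ shows that $\operatorname{dist}(sw,S)\ge r(s-1)$. Therefore
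$$V_f(sw)\ge f(w)+[(G-L)r-LR](s-1).$$
Since $s^{n-1}\le e^{n(s-1)}$ and $(G-L)r-\beta\ge\beta/\tau$,
$$\int_1^\infty e^{-V_f(sw)}s^{n-1}ds\le\tau e^{-f(w)}/\beta.$$
For $0<s\le1$ we have $e^{-f(sw)}\ge e^{-f(w)-LR(1-s)}\ge e^{-f(w)}s^{LR}$. Hence the corresponding integral over $[0,1]$ is at least $e^{-f(w)}/\beta$. Integration over all rays gives $\int_{\mathbb R^n\setminus S}e^{-V_f}\le\tau I_f$. ∎

By (2.3)–(2.5), $\Phi(V_f)$ is the minimum of the *lifted objective*

$$h_f(A,y_1,\dots,y_N):=\frac1N\sum_if(y_i)+\Big[\frac GN\sum_i|Ab_i-y_i|+\frac1{2t}|A-\Xi|^2\Big] \tag{2.6}$$

over the set $X:=\{A:|A-\Xi|\le G\sqrt t\}\times S^N$. The term in brackets is a known convex function. The method below minimizes (2.6) by projected subgradient steps. It uses the absolute constant $\bar c$ of Theorem 3.6.

ALGORITHM 2.2.

**Step 0** (initialization). Scale the problem so that $R=\tau:=\delta/3$. Define $G$ by (2.5), and set
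$$\rho:=\big\lceil\max\{\bar c\,n^4G^{10}\tau^{-6},\ln(5/p)\}\big\rceil,\qquad d:=4G\sqrt N,\qquad\Gamma:=4G.$$

**Step 1** (prox center). Draw $\Xi$. Set $\omega^1:=(\Xi,0,\dots,0)\in X$ and $l:=1$.

**Step 2** (linearization). Call the oracle at the $N$ blocks $y_i$ of $\omega^l$. Form an affine function $\ell_l$ from (2.6) by replacing each $f$ with the returned linearization, and the term in brackets with an exact linearization at $\omega^l$.

**Step 3** (stopping criterion). If $l\ge(d\Gamma/\tau)^2$, return $v:=\min_{j\le l}\ell_j(\omega^j)-\frac n2\ln2\pi$.

**Step 4** (projection). Let $\omega^{l+1}$ be the projection of $\omega^l-(\tau/\Gamma^2)\nabla\ell_l$ onto $X$. Replace $l$ by $l+1$ and return to Step 2.

*Remark* 2.3.

(i) The diameter of $X$ is at most $d$, and $|\nabla\ell_l|\le\Gamma$. By (1.3), $\ell_l\le h_{f^+}$ on $X$ and $\ell_l(\omega^l)\ge h_{f^-}(\omega^l)$.

(ii) After scaling, $G=O((n+LR)(R/r)\delta^{-2})$. Thus the numbers of oracle calls, projections onto $S$, normal variates, and elementary real operations are polynomial in $n$, $LR$, $R/r$, $1/\delta$, and $\ln(1/p)$. The degree is large, and we make no claim of practical efficiency.

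(iii) To see why $\mathbb T$ has dimension two, take $n=1$ and $V(u)=\lambda u^2/2$ with $\lambda>0$ in (2.3). Then
$$\mathsf E\Phi(V)=\frac1{2t}\sum_k\frac{\lambda c_k}{1+\lambda c_k}\ \longrightarrow\ \frac12\int_0^1\frac{\lambda\,ds}{1+\lambda s}=F(V)\quad\text{as }\rho\to\infty.$$
The limit holds because $\gamma(w)$ is uniform on $[0,1]$ when $w$ is standard normal in the plane.

The following standard estimate describes the output of Steps 2–4.

LEMMA 2.4. *Let $X$ be a compact convex set of diameter at most $d$, and let $h^\pm$ be continuous on $X$. Suppose that $\omega^1\in X$, and that Step 4 uses affine functions satisfying $\ell_l\le h^+$ on $X$, $\ell_l(\omega^l)\ge h^-(\omega^l)$, and $|\nabla\ell_l|\le\Gamma$. Then, for $l\ge(d\Gamma/\tau)^2$,*
$$\min_Xh^-\le\min_{j\le l}\ell_j(\omega^j)\le\min_Xh^++\tau.$$

*Proof.* The first inequality is immediate. For $\omega\in X$, nonexpansiveness of the projection gives
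$$\ell_j(\omega^j)-\ell_j(\omega)\le\frac{\Gamma^2}{2\tau}\big(|\omega^j-\omega|^2-|\omega^{j+1}-\omega|^2\big)+\frac\tau2.$$
Average over $j\le l$ and use $\ell_j(\omega)\le h^+(\omega)$. ∎

## 3. Accuracy

It remains to compare $\Phi$ with $F$. We first work with the continuous version

$$\bar\Phi(V):=\min_A\Big\{\int V(Ab(x))\,dx+\frac1{2t}|A-\Xi|^2\Big\}, \tag{3.1}$$

because it is invariant under all shifts of $\mathbb T$. Lemmas 3.1–3.4 show that its solution approximately obeys the integration by parts formula of the density proportional to $e^{-V(y)-|y|^2/2}$. Lemma 3.5 turns this into an estimate of the optimal value.

Let $\mathcal H:=L^2(\mathbb T;\mathbb R^n)$, complexified when necessary. For a bounded function $s$ on $\mathbb Z^2$, let $[s]$ be the operator that multiplies the $k$th Fourier coefficient by $s_k$. Put
$$C:=[c],\qquad B:=(C/t)^{1/2},$$
and let $\mathcal H_0$ be the range of $C$, of dimension $nm$. In the real orthonormal Fourier basis, a matrix $A$ is an element $a\in\mathcal H_0$, and $Ab(x)=(Ba)(x)$. The matrix $\Xi$ becomes a standard Gaussian vector $\xi\in\mathcal H_0$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. All operators whose traces are taken have finite rank.

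Until Theorem 3.6, we assume that $V$ is convex and smooth, that each of its derivatives of positive order is bounded, and that
$$|\nabla V|\le G,\qquad\|\nabla^2V\|\le\Lambda,\qquad\|\nabla^3V\|\le\Lambda',\qquad\text{where }\Lambda\ge1.$$
Let $a=a(\xi)$ be the minimizer in (3.1). Set $\varphi:=Ba$ and $\Psi:=\nabla V(\varphi)$, and let $M$ be the operator of multiplication by $\nabla^2V(\varphi(x))$. The optimality condition $a+tB\Psi=\xi$ gives

$$\varphi=B\xi-C\Psi. \tag{3.2}$$

By the implicit function theorem, $a(\cdot)$ is smooth, with bounded first and second derivatives. Its Jacobian is the symmetric operator $K:=(I+tBMB)^{-1}$ on $\mathcal H_0$.

For $\mu=1,2$, let $D_\mu$ be the restriction of $\partial/\partial x_\mu$ to $\mathcal H_0$. It is skew-symmetric.

LEMMA 3.1. *If $Y:\mathcal H_0\to\mathcal H_0$ is $C^1$, with $Y$ and its Jacobian $Y'$ bounded, then*
$$\mathsf E\langle Y(a),D_\mu a\rangle=-\mathsf E\operatorname{tr}\big(Y'(a)KD_\mu K\big).$$

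*Proof.* Write $D:=D_\mu$. Shifts of $\mathbb T$ act orthogonally on $\mathcal H_0$, commute with $B$, and preserve $\int V(Ba)$. Since the minimizer is unique, shifting $\xi$ shifts $a(\xi)$. Differentiation gives $Da=KD\xi$. Hence Gaussian integration by parts yields
$$\mathsf E\langle Y(a),Da\rangle=\mathsf E\langle D^TKY(a),\xi\rangle=\mathsf E\operatorname{div}_\xi\big(D^TKY(a)\big).$$
In orthonormal coordinates, $K_{jl}=\partial a_l/\partial\xi_j$ because $K$ is symmetric. The divergence therefore equals
$$\sum_{i,j,l}D_{ji}\frac{\partial^2a_l}{\partial\xi_i\partial\xi_j}Y_l(a)+\operatorname{tr}\big(D^TKY'(a)K\big).$$
The sum vanishes since $D$ is skew-symmetric, and the trace equals $-\operatorname{tr}(Y'(a)KDK)$. ∎

To apply this identity, we write $I-C$ as a divergence. Define

$$j^\mu_k:=k_\mu(1-c_k)/|k|^2\ \ (k\ne0),\qquad j^\mu_0:=0,\qquad\text{so that}\quad\sum_{\mu}k_\mu j^\mu_k=1-c_k. \tag{3.3}$$

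Let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$.

LEMMA 3.2. *Let $\Delta^\mu_k:=c_{k-e_\mu}-c_k$. Then*

(i) $\sup_k|\Delta^\mu_k|=O(1/\rho)$, $\ \sum_k|\Delta^\mu_k|=O(\rho)$, *and* $\sum_k|k_\mu c_k-\rho^2\Delta^\mu_k|=O(\rho^2)$;

(ii) $\sup_k|j^\mu_k|=O(1/\rho)$ *and* $\sup_k\big|\rho^2\sum_\mu(j^\mu_{k+e_\mu}-j^\mu_k)-c_k\big|=O(1/\rho)$.

*Proof.* The truncation in (2.1) affects $c_k$ and $j^\mu_k$ only for $|k|>\rho^2$, and then by at most $\gamma(k/\rho)$. Since
$$\sum_{|k|>\rho^2}(\rho^2+|k|)\gamma(k/\rho)=O(\rho^3e^{-\rho^2/4})=O(1/\rho),$$
we may ignore it.

Put $w:=k/\rho$. Taylor's formula gives $\Delta^\mu_k=\rho^{-1}w_\mu\gamma(w)+O(\rho^{-2}e^{-|w|^2/4})$. This implies (i), because $\sum_ke^{-|w|^2/4}=O(\rho^2)$.

Next, $j^\mu_k=\chi_\mu(w)/\rho$, where $\chi(w):=w(1-\gamma(w))/|w|^2$. The field $\chi$ is smooth and bounded, with bounded first and second derivatives. In the plane, $\operatorname{div}\chi=\gamma$. Taylor's formula now gives (ii). ∎

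The operator $I+CM$ is invertible, since $I+M^{1/2}CM^{1/2}$ is. Let
$$P:=(I+CM)^{-1},\qquad Q:=PC=CP^*.$$
From $(I+CM)B=B(I+tBMB)$ and $P(I+CM)C=C$ we get

$$BK=PB,\qquad tBKB=Q,\qquad Q=C-QMC. \tag{3.4}$$

Moreover, $MP=M^{1/2}(I+M^{1/2}CM^{1/2})^{-1}M^{1/2}$ and $P=I-CMP$, so

$$\|MP\|=\|P^*M\|\le\Lambda,\qquad\|P\|\le2\Lambda. \tag{3.5}$$

The next estimate holds for every $\xi$.

LEMMA 3.3. *Let $W$ be multiplication by a matrix-valued function on $\mathbb T$, with $\|W\|\le1$. Then*
$$\sum_{\mu}\operatorname{tr}\big(M[j^\mu]WP[k_\mu c]P^*\big)=\operatorname{tr}(MCWQ)+O(n\Lambda^3\rho).$$

*Proof.* Fix $\mu$. Let $U$ be multiplication by $e^{\mathrm ix_\mu}$, and let $\Delta:=[\Delta^\mu]$. The operator $U$ is unitary, commutes with $M$ and $W$, and satisfies $UCU^*=C+\Delta$. Thus $\tilde P:=UPU^*$ is the inverse of $I+(C+\Delta)M$. It follows that $P-\tilde P=\tilde P\Delta MP$ and
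$$UQU^*-Q=\tilde P\big\{(C+\Delta)(I+MC)-(I+(C+\Delta)M)C\big\}P^*=\tilde P\Delta P^*.$$
Combining these identities gives

$$P[k_\mu c]P^*=\rho^2(UQU^*-Q)+TP^*, \tag{3.6}$$

where
$$T:=P\big([k_\mu c]-\rho^2\Delta\big)+\rho^2\tilde P\Delta MP\Delta.$$
Since $\|[s]\|_1=n\sum_k|s_k|$, Lemma 3.2(i) and (3.5) yield $\|T\|_1=O(n\Lambda^2\rho^2)$. Hence
$$\big|\operatorname{tr}(M[j^\mu]WTP^*)\big|\le\|P^*M\|\,\|[j^\mu]\|\,\|T\|_1=O(n\Lambda^3\rho).$$

For the other term of (3.6), we move $U$ around the trace:
$$\operatorname{tr}\big(M[j^\mu]W(UQU^*-Q)\big)=\operatorname{tr}\big(M(U^*[j^\mu]U-[j^\mu])WQ\big).$$
The operator $U^*[j^\mu]U$ multiplies the $k$th Fourier coefficient by $j^\mu_{k+e_\mu}$. Multiply the last identity by $\rho^2$ and sum over $\mu$. By Lemma 3.2(ii), the result differs from $\operatorname{tr}(MCWQ)$ by $O(\Lambda\|Q\|_1/\rho)$. Finally, $\|Q\|_1\le2\Lambda nt=O(n\Lambda\rho^2)$. ∎

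Let $\nu$ be the law of $\varphi(x)$, where $x$ is uniform on $\mathbb T$ and independent of $\xi$. By (3.2), $\nu$ has a finite first moment.

LEMMA 3.4. *If $u:\mathbb R^n\to\mathbb R^n$ is $C^1$, with $u$ and its Jacobian $u'$ bounded, then*
$$\Big|\int\big\{\langle u(y),y+\nabla V(y)\rangle-\operatorname{div}u(y)\big\}\,\nu(dy)\Big|\le O(n\Lambda^3/\rho)\sup\|u'\|.$$

*Proof.* By homogeneity, assume $\|u'\|\le1$. Let $W$ be multiplication by $u'(\varphi(x))$. By (3.2),

$$\langle u(\varphi),\varphi+\Psi\rangle=\langle u(\varphi),B\xi\rangle+\langle u(\varphi),(I-C)\Psi\rangle, \tag{3.7}$$

with inner products in $\mathcal H$.

For the first term, Gaussian integration by parts and (3.4) give
$$\mathsf E\langle u(\varphi),B\xi\rangle=\mathsf E\operatorname{tr}(BWBK)=t^{-1}\mathsf E\operatorname{tr}(WQ).$$
Since $Q=C-QMC$ and $\operatorname{tr}(WC)=t\int(\operatorname{div}u)(\varphi(x))\,dx$, we obtain

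$$\mathsf E\langle u(\varphi),B\xi\rangle=\int\operatorname{div}u\,d\nu-t^{-1}\mathsf E\operatorname{tr}(MCWQ). \tag{3.8}$$

For the second term, let $J_\mu:=[-\mathrm ij^\mu]$. This is a real operator because $j^\mu$ is odd. By (3.3), $I-C=\sum_\mu J_\mu\,\partial/\partial x_\mu$ on smooth functions. By the chain rule, $\partial\Psi/\partial x_\mu=MBD_\mu a$. Therefore
$$\langle u(\varphi),(I-C)\Psi\rangle=\sum_\mu\langle Y_\mu(a),D_\mu a\rangle,\qquad Y_\mu(a):=BMJ_\mu^*u(Ba),$$
where $M$ is regarded as a function of $a$.

The map $Y_\mu$ satisfies the assumptions of Lemma 3.1. Its Jacobian is the sum of $BMJ_\mu^*WB$ and the operator of the bilinear form
$$(a',a'')\mapsto\int\nabla^3V(\varphi)\big(Ba',Ba'',J_\mu^*u(\varphi)\big)\,dx.$$
This form is symmetric, whereas $KD_\mu K$ is skew-symmetric, so it contributes nothing to the trace in Lemma 3.1. Further, $J_\mu^*=[\mathrm ij^\mu]$, and $BKD_\mu KB=t^{-1}P[\mathrm ik_\mu c]P^*$ by (3.4). Thus Lemma 3.1 gives

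$$\mathsf E\langle u(\varphi),(I-C)\Psi\rangle=t^{-1}\sum_\mu\mathsf E\operatorname{tr}\big(M[j^\mu]WP[k_\mu c]P^*\big). \tag{3.9}$$

Take expectations in (3.7), insert (3.8) and (3.9), and apply Lemma 3.3 together with $t\ge\rho^2$. ∎

The first part of the next proof is the generator form of Stein's method; cf. [MaG16].

LEMMA 3.5. *We have $|\mathsf E\bar\Phi(V)-F(V)|=O\big(n\Lambda^3(\Lambda+G\Lambda')/\rho\big)$.*

*Proof.* For $\theta\in[0,1]$, let $\varphi_\theta$ and $\nu_\theta$ be the objects defined above for $\theta V$. Let $\pi_\theta$ be the probability measure with density proportional to $e^{-\theta V(y)-|y|^2/2}$. It is invariant for the diffusion
$$d\eta_s=-(\eta_s+\theta\nabla V(\eta_s))\,ds+\sqrt2\,d\mathcal W_s,\qquad\eta_0=y,$$
where $\mathcal W$ is a Brownian motion in $\mathbb R^n$.

Differentiate this equation in $y$. Since $I+\theta\nabla^2V\succeq I$, the first derivative of $\eta_s$ has norm at most $e^{-s}$. By variation of constants, the second has norm at most
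$$\int_0^se^{-(s-s')}\Lambda'e^{-2s'}ds'\le\Lambda'e^{-s}.$$
Hence $q_s(y):=\mathsf EV(\eta_s)$ satisfies
$$|\nabla q_s|\le Ge^{-s},\qquad\|\nabla^2q_s\|\le(\Lambda+G\Lambda')e^{-s}.$$
We have $q_0=V$ and $\int q_s\,d\pi_\theta=\int V\,d\pi_\theta$. The gradient bound therefore shows that $\int q_s\,d\nu_\theta\to\int V\,d\pi_\theta$ as $s\to\infty$.

Kolmogorov's equation reads $\partial_sq_s=\operatorname{div}\nabla q_s-\langle\nabla q_s,y+\theta\nabla V\rangle$. Apply Lemma 3.4 to $\theta V$ with $u:=\nabla q_s$, and integrate over $s\ge0$. This gives

$$\Big|\int V\,d\nu_\theta-\int V\,d\pi_\theta\Big|=O\big(n\Lambda^3(\Lambda+G\Lambda')/\rho\big). \tag{3.10}$$

The minimizer defining $\bar\Phi(\theta V)$ is unique and continuous in $\theta$, so $\frac d{d\theta}\bar\Phi(\theta V)=\int V(\varphi_\theta(x))\,dx$. By (3.2), this derivative is bounded in absolute value by the integrable variable $|V(0)|+G(|\xi|+G)$. Also, $\frac d{d\theta}F(\theta V)=\int V\,d\pi_\theta$ and $\bar\Phi(0)=F(0)=0$. The claim follows by integrating (3.10) over $\theta\in[0,1]$. ∎

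We can now drop the smoothness assumption and return to the finite program.

THEOREM 3.6. *There is an absolute constant $\bar c\ge32$ with the following property. Let $G\ge1$, $\tau\in(0,1]$, and let $\rho\ge\bar c\,n^4G^{10}\tau^{-6}$ be an integer. Then every convex $G$-Lipschitz function $V:\mathbb R^n\to\mathbb R$ satisfies*
$$\mathsf P\big\{|\Phi(V)-F(V)|>\tau\big\}\le2e^{-\rho}.$$

*Proof.* We first smooth $V$. Let $\sigma:=\tau/(8G\sqrt n)$ and $\tilde V(y):=\mathsf EV(y+\sigma\zeta)$. Then $\tilde V$ is convex and $G$-Lipschitz, and $|\tilde V-V|\le\tau/8$. Differentiating the Gaussian density shows that $\tilde V$ meets the assumptions of Lemma 3.5 with $\Lambda=G/\sigma$ and $\Lambda'=2G/\sigma^2$, so that $G\Lambda'=2\Lambda^2$. Both $\bar\Phi$ and $F$ are nonexpansive in the supremum norm. Hence, for $\bar c$ large enough,

$$|\mathsf E\bar\Phi(V)-F(V)|\le\tau/4+O(n\Lambda^5/\rho)\le\tau/2. \tag{3.11}$$

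Next we pass to the grid. Let $x_{i(x)}$ be a grid point nearest to $x$. The map $b$ has Lipschitz constant at most $(\sum_kc_k|k|^2/t)^{1/2}=O(\rho)$, so $|b(x)-b_{i(x)}|=O(\rho^{-2})$. By (2.2), the minimizers in both (2.3) and (3.1) lie in the ball (2.4). On that ball, the two objectives differ by at most
$$G\int\big|\Xi(b(x)-b_{i(x)})\big|\,dx+O(G^2\sqrt t/\rho^2).$$
Taking expectations gives, again for large $\bar c$,

$$|\mathsf E\Phi(V)-\mathsf E\bar\Phi(V)|=O(G\sqrt n/\rho^2+G^2/\rho)\le\tau/4. \tag{3.12}$$

Finally, substitute $A=\Xi+A'$ in (2.3). By (2.2), this exhibits $\Phi(V)$ as a minimum of $(G/\sqrt t)$-Lipschitz functions of $\Xi$. Gaussian concentration and $t\ge\rho^2$ yield
$$\mathsf P\{|\Phi(V)-\mathsf E\Phi(V)|>\tau/4\}\le2e^{-t\tau^2/(32G^2)}\le2e^{-\rho}.$$
Combine this with (3.11) and (3.12). ∎

Our main result follows.

THEOREM 3.7. *Let $S$ be closed and convex with $\mathbb B_r\subset S\subset\mathbb B_R$, let $f^\pm$ be convex and $L$-Lipschitz on $S$, and let $\delta,p\in(0,1)$. For any oracle satisfying (1.3), Algorithm 2.2 makes a number of calls polynomial in $n$, $LR$, $R/r$, $1/\delta$, and $\ln(1/p)$. With probability at least $1-p$, its output satisfies (1.4). In particular, if (1.2) holds for a convex $f$ that is $L$-Lipschitz on $S$, and $|g_y|\le L$, then with this probability*
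$$\operatorname{smin}f-\epsilon_f-\delta\le v\le\operatorname{smin}f+\epsilon_g+\delta.$$

*Proof.* The number of calls was bounded in Remark 2.3(ii). By Remark 2.3(i) and Lemma 2.4, for every $\Xi$,
$$\Phi(V_{f^-})\le v+\tfrac n2\ln2\pi\le\Phi(V_{f^+})+\tau.$$
By Theorem 3.6 and Lemma 2.1, with probability at least $1-4e^{-\rho}\ge1-p$,
$$\big|\Phi(V_{f^\pm})-\tfrac n2\ln2\pi-\operatorname{smin}f^\pm\big|\le2\tau$$
for both signs. Since $\delta=3\tau$, (1.4) follows. For the last claim, take $f^-=f-\epsilon_f$ and $f^+=f+\epsilon_g$. ∎

*Remark* 3.8.

(i) The error range is best possible up to $\delta$. An exact oracle for $f$ satisfies (1.2) for both $f+\epsilon_f$ and $f-\epsilon_g$, whose soft minima differ by $\epsilon$.

(ii) The exceptional event in the proof depends only on $\Xi$ and $f^\pm$. So the oracle's answers may depend on $\Xi$ and on all earlier calls.

(iii) Randomization is needed even for exact oracles. This follows from the reduction in section 4.2 and the lower bound for deterministic volume computation in [BaF87].

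## 4. Modifications

**4.1. Using the proximal bundle method.** Suppose that $f$ is finite and convex on $\mathbb R^n$ and $L$-Lipschitz on $S$, and that (1.2) holds on $\mathbb R^n$. Then the functions $\ell_l$ of Step 2 satisfy (1.2) for $h_f$, with the same $\epsilon_f$ and $\epsilon_g$. We may therefore replace Steps 3 and 4 by [Kiw06, Algorithm 2.1], applied to $h_f$ on $X$.

By [Kiw06, Lemma 2.3 and Theorem 3.9], the final or limiting approximate value at its prox centers lies in $[\min_Xh_f-\epsilon_f,\ \min_Xh_f+\epsilon_g]$. After subtracting $\frac n2\ln2\pi$, this value obeys the error bound of Theorem 3.7. Thus that bundle method, unchanged, also computes integrals. Our bound on the number of calls is proved only for Algorithm 2.2.

**4.2. Separation oracles with a gap.** Let $Z^\pm$ be unknown compact convex sets with

$$\mathbb B_r\subset Z^-\subset Z^+\subset\mathbb B_R. \tag{4.1}$$

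Suppose that, given $y$, an oracle either *accepts* $y$, in which case $y\in Z^+$, or returns $w\ne0$ such that $\langle w,z-y\rangle\le0$ for all $z\in Z^-$. The accepted points need not form a convex set, and the two volumes may differ by an exponential factor.

COROLLARY 4.1. *Let (4.1) hold and $\delta,p\in(0,1)$. With a number of calls to this oracle polynomial in $n$, $R/r$, $1/\delta$, and $\ln(1/p)$, one can compute $\hat v$ such that, with probability at least $1-p$,*

$$e^{-\delta}\operatorname{vol}Z^-\le\hat v\le e^{\delta}\operatorname{vol}Z^+. \tag{4.2}$$

*Proof.* Let $\kappa_\pm$ be the gauges of $Z^\pm$. Put $\tau:=\delta/3$, $\lambda:=2n/\tau$, $L:=\lambda/r$, $S:=\mathbb B_R$, and
$$f^+:=\lambda\max\{\kappa_--1,0\},\qquad f^-:=\lambda\max\{\kappa_+-1,0\}-\tau.$$
Clearly $\int_Se^{-f^+}\ge\operatorname{vol}Z^-$. Integration along rays gives
$$\int_Se^{-f^-}\le e^\tau\Big(1+\frac n{\lambda-n}\Big)\operatorname{vol}Z^+\le e^{2\tau}\operatorname{vol}Z^+.$$

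We now implement (1.3). If $y$ is accepted, return the zero function. Otherwise use bisection to maintain $0\le s'<s\le1$ such that $s'y\in Z^+$ and $sy$ is rejected, with normal $w$. Since $\langle w,sy\rangle\ge r|w|$, we have $s\ge r/R$. The vector $g:=w/\langle w,sy\rangle$ satisfies $|g|\le1/r$ and $\langle g,\cdot\rangle\le\kappa_-$.

After $O(\ln(\lambda R/(r\tau)))$ bisections, $s'>0$ and $\lambda(1/s'-1/s)\le\tau$. Return $\lambda(\langle g,\cdot\rangle-1)$, which minorizes $f^+$. Its value $\lambda(1/s-1)$ at $y$ is nonnegative, and it is at least $\lambda(\kappa_+(y)-1)-\tau$ because $\kappa_+(y)\le1/s'$. So it is at least $f^-(y)$.

Apply Theorem 3.7 with tolerance $\tau$ in place of $\delta$, and set $\hat v:=e^{-v}$. ∎

**4.3. Omitting the subgradients.** Theorem 3.7 fails if the oracle returns only $f_y$. We use a hidden direction, as in the lower bounds for minimization in [SiV15] and [RiL16].

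Let $S:=\mathbb B_1$ and $\epsilon_f:=\epsilon_g:=n^{3/4}$. Compare the zero function with $f^w:=-4n\langle w,\cdot\rangle$, where $w$ is uniform on the unit sphere. Since $f^w\le-2n$ on the ball of radius $1/4$ about $3w/4$, the two soft minima differ by at least $(2-\ln4)n>0.6n$.

Let the oracle answer $0$ whenever this is within tolerance. For each fixed $y\in S$, concentration on the sphere shows that the answer for $f^w$ is nonzero with probability at most $2e^{-\sqrt n/32}$. Suppose that a method has error at most $0.3n$ with probability at least $2/3$ on each of these functions. Its runs on $0$ and on $f^w$ must then differ with probability at least $1/3$. By the union bound, it needs at least $e^{\sqrt n/32}/6$ calls in the worst case. With linearizations satisfying (1.2) on $\mathbb R^n$, polynomially many calls give error $n^{3/4}+\delta$.

## 5. Lagrangian relaxation and volumes

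In Lagrangian relaxation, the oracle arises from an approximate solver for a subproblem. Here we treat the linear subproblem
$$\sigma_Z(y):=\max\{\langle y,z\rangle:z\in Z\}$$
and ask what such a solver reveals about the volume of $Z$. Let $Z^\pm$ be as in (4.1), and suppose that for each $y\in\mathbb R^n$ we can find

$$z(y)\in Z^+\quad\text{such that}\quad\langle y,z(y)\rangle\ge\sigma_{Z^-}(y). \tag{5.1}$$

Oracles of this kind are known to suffice for constructing convex decompositions [CaV02]. Dualizing (2.3) shows that they also suffice for volumes.

THEOREM 5.1. *Let (4.1) hold and $\delta,p\in(0,1)$. With a number of calls to the oracle (5.1) polynomial in $n$, $R/r$, $1/\delta$, and $\ln(1/p)$, one can compute $\hat v$ that satisfies (4.2) with probability at least $1-p$.*

*Proof.* Scale so that $R=\tau:=\delta/3$. Choose $G$ and $\rho$ as in Step 0 with $L=0$, and draw $\Xi$. For $Z=Z^\pm$, let
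$$V_Z(u):=G\operatorname{dist}(u,Z)=\max_{|y|\le G}\{\langle y,u\rangle-\sigma_Z(y)\}.$$
This is (2.5) with $S=Z$ and $f=0$. By Lemma 2.1 and Theorem 3.6, with probability at least $1-4e^{-\rho}$,

$$\big|\tfrac n2\ln2\pi-\Phi(V_Z)-\ln\operatorname{vol}Z\big|\le2\tau\quad\text{for both }Z=Z^\pm. \tag{5.2}$$

Insert the formula for $V_Z$ into (2.3). The resulting function is convex in $A$ and concave in $(y_1,\dots,y_N)$, which ranges over the compact set $X:=\mathbb B_G^N$. Exchanging the minimum and the maximum, and then minimizing over $A$, gives $-\Phi(V_Z)=\min_Xh_Z$, where
$$h_Z(y_1,\dots,y_N):=\frac1N\sum_i\sigma_Z(y_i)-\langle Y,\Xi\rangle+\frac t2|Y|^2,\qquad Y:=\frac1N\sum_iy_ib_i^T.$$

At a point of $X$, replace each $\sigma_Z$ by $\langle\cdot,z(y_i)\rangle$ and linearize the other terms exactly. By (5.1), the resulting affine function minorizes $h_{Z^+}$, and its value at that point is at least the value of $h_{Z^-}$. Since $|Y|\le G$, its slope has norm at most $\Gamma:=1+tG+|\Xi|$. The diameter of $X$ is $d:=2G\sqrt N$.

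Except with probability $e^{-\rho}$, we have $|\Xi|\le\sqrt{nm}+\sqrt{2\rho}$; if this fails, we stop. Otherwise, Lemma 2.4 gives after polynomially many steps a number $v$ with
$$-\Phi(V_{Z^-})\le v\le-\Phi(V_{Z^+})+\tau.$$
By (5.2), $\hat v:=(2\pi)^{n/2}e^{v}$ satisfies (4.2). The total probability of failure is at most $5e^{-\rho}\le p$. ∎

COROLLARY 5.2. *Let $Z$ be compact and convex, with $\mathbb B_r\subset\alpha^{-1}Z$ and $Z\subset\mathbb B_R$, where $r$ and $R$ are known and $\alpha\ge1$ may be unknown. Suppose that for each $y$ an oracle returns $z(y)\in Z$ with $\langle y,z(y)\rangle\ge\sigma_Z(y)/\alpha$. Then, with the cost and probability of Theorem 5.1, one can compute $\hat v$ such that*
$$e^{-\delta}\alpha^{-n}\operatorname{vol}Z\le\hat v\le e^{\delta}\operatorname{vol}Z.$$

*Proof.* Apply Theorem 5.1 with $Z^-:=\alpha^{-1}Z$ and $Z^+:=Z$. ∎

*Remark* 5.3.

(i) Corollary 5.2 determines $(\operatorname{vol}Z)^{1/n}$ up to the factor $\alpha e^{2\delta/n}$. The factor $\alpha$ cannot be reduced, because an exact solver for $\alpha^{-1}Z$ is an admissible oracle for both $\alpha^{-1}Z$ and $Z$.

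(ii) The solver may be a local search or a greedy procedure. It need not come from a tractable convex relaxation of $Z$.

(iii) Suppose instead that the solver returns points of $Z$ with additive error $\epsilon$ for unit vectors $y$. Then (5.1) holds with $Z^+:=Z$ and $Z^-:=\{z:z+\mathbb B_\epsilon\subset Z\}$. Theorem 5.1 applies whenever these sets satisfy (4.1).
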